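# Monotone or Potential Structure Decides the Complexity of Equilibrium with Linear Policies in Smooth Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which continuous games remain tractable when agents use function approximation. Fix a smooth, efficiently evaluable game whose payoffs are concave and not affine in own actions. An instance specifies finitely many correlated cost types and, for each player, a class of linear policies with bounded parameters. The task is to find an ε-equilibrium within these classes.

We prove a trichotomy. If every strongly connected group of players is monotone for some weights, the task takes time polynomial in the instance size and log(1/ε). Otherwise it is CLS-hard at high precision, but takes time polynomial in the size and 1/ε if every non-monotone group has an adversarial potential. In all remaining cases it is PPAD-complete at inverse-polynomial ε. One subcase, with at least four players, uses a recent hardness theorem for min-max problems.

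For the competitive newsvendor duopoly with perfect substitution and no penalty or salvage value, uniform demand falls in the first class. Truncated Gaussian demand with mean 0.5 and standard deviation 0.15 falls in the third.

## 1. Introduction

Automated agents rarely store a separate action for every situation. They map observations to actions through shared parameters, so an adjustment made for one situation changes behavior in many others. When several such agents compete, their parameters link market situations that would otherwise be unrelated.

A recent study of the competitive newsvendor game (NV, 2026) proposes monotonicity of the payoff gradient as the reason why such agents find equilibrium. It proves strict monotonicity for two vendors with uniform demand and shows that this game has no exact potential. It also reports convergence of deep reinforcement learning under both uniform and Gaussian demand. It closes with the broader problem of identifying the games that gradient-based and deep methods can learn reliably.

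Monotonicity and potentials are the two standard sufficient conditions. Neither is necessary for learning a single game, so one might expect many other structures to survive function approximation. For linear policies we show that they do not, under standard complexity assumptions, apart from two ways of combining these conditions. Linear policies include feature-based ordering rules, networks in which only the last layer is trained, and networks linearized at initialization. Throughout, the base game is smooth, efficiently evaluable, and concave but not affine in own actions. Types may be correlated, and parameters are bounded.

There are three contributions.

First, we classify every such base game by the complexity of finding an equilibrium within the policy classes (Theorem 4.3). The classification can be read off the Jacobian of the base game. The tractable games consist of monotone groups of players and of potential groups that may face a jointly concave adversary, with influence between groups running in one direction. Every other game is PPAD-complete. This lower bound applies to all efficient learning algorithms, whether independent or centralized.

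Second, we prove an unconditional converse for gradient play (Theorem 5.1). All groups are monotone if and only if no instance has a linearly unstable interior equilibrium. Instability occurs even when each player can adjust every type's action separately.

Third, we classify the newsvendor duopoly with perfect substitution, independent and identically distributed demands, and no penalty or salvage value (Theorem 6.1). Uniform demand is tractable. The Gaussian demand of NV (2026), truncated to the unit interval, is PPAD-complete. With a logistic output unit, finding a first-order equilibrium is PPAD-hard even for uniform demand (Proposition 6.2).

## 2. Related Literature

### 2.1. Newsvendor Models

The duopoly with stockout spillovers is due to Parlar (1988), and Netessine & Rudi (2003) treat more firms. Jordan et al. (2024) give learning rates for competing newsvendors under strong monotonicity. Ban & Rudin (2019) study linear feature-based ordering rules for a single firm. Section 6 lets two firms with such rules compete.

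### 2.2. Equilibrium Learning

Weighted monotonicity goes back to Rosen (1965). Ui (2016) extends it to Bayesian games, and Mertikopoulos & Zhou (2019) derive learning guarantees from it. Weighted potentials are due to Monderer & Shapley (1996). Sakos et al. (2023) exploit monotonicity hidden behind a nonlinear parametrization. Recent work obtains convergence without monotonicity in particular Bayesian pricing games (Höhener & Bichler, 2026; Bichler et al., 2026). These are sufficient conditions. We ask what is necessary when the type distribution and the features are arbitrary.

### 2.3. Equilibrium Computation

Concave games are PPAD-complete when the payoffs are part of the input (Papadimitriou et al., 2023). The closest precedent for our theorem is Cai & Daskalakis (2011). They show that polymatrix games with zero-sum edges are easy, those with coordination edges lie in PPAD ∩ PLS, and mixtures are PPAD-complete. Adversarial team games admit approximation schemes (Anagnostides et al., 2023), and Hajiaghayi & Mahdavi (2026) find complexity thresholds within network Cournot competition. These results concern particular families. To our knowledge, no earlier result classifies all fixed base games under function approximation.

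Several proof ideas are classical. Lemma B.1 adapts the separation argument for diagonal stability (Barker et al., 1978; Kraaijevanger, 1991) to a family of matrices. Lemma B.2 uses the argument behind Kolmogorov's reversibility criterion. Their combination parallels the synthesis of circuits from negative resistors and gyrators (Carlin & Youla, 1961). The algorithms follow Lüthi (1985), Anagnostides et al. (2025), and Nouiehed et al. (2019). The new part is the hardness of every game that these algorithms do not cover.

## 3. The Model

### 3.1. The Base Game

A base game $\Gamma$ has $n$ players with actions $y_i\in K_i=[0,1]^{m_i}$, and $K=\prod_iK_i$. Player $i$ with cost vector $c_i$ earns $J_i(y)-\langle c_i,y_i\rangle$. Define the marginal payoffs and the negative Jacobian blocks by
$$I_i(y)=\nabla_{y_i}J_i(y),\qquad M_{ij}(y)=-\frac{\partial I_i}{\partial y_j}(y).$$
We maintain three assumptions.

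- **(A1)** $J_i$ is concave in $y_i$, and $M_{ii}$ is not identically zero.
- **(A2)** $M=(M_{ij})$ exists and is Lipschitz on $K$.
- **(A3)** At rational points, $I=(I_i)$ can be evaluated to $b$ bits in time polynomial in $b$ and the input length.

The game $\Gamma$ is fixed. Constants $C$ and all asymptotic notation may depend on it.

### 3.2. Bayesian Extension with Linear Policies

An *instance* lists finitely many states $k$ with probabilities $p_k$. In state $k$, the type of player $i$ consists of a cost $c_i^k$, a default action $b_i^k$, and a feature matrix $\Phi_i^k$. The player chooses one parameter vector $\theta_i\in[-1,1]^{d_i}$, where $d_i\ge0$, and plays
$$y_i^k=b_i^k+\Phi_i^k\theta_i .$$
All data are rational, and $y_i^k\in K_i$ for every admissible $\theta_i$. Cost entries are bounded in absolute value by a fixed constant larger than $\max_K\|I\|_\infty$. The Bayesian model of NV (2026) corresponds to a product prior and one parameter per cost type.

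Expected payoffs and their gradients are
$$U_i(\theta)=\sum_kp_k\big[J_i(y^k)-\langle c_i^k,y_i^k\rangle\big],\qquad
G_i(\theta)=\sum_kp_k(\Phi_i^k)^{\top}\big(I_i(y^k)-c_i^k\big).$$

**Definition 3.1 (Equilibrium problem).** Given an instance and a rational $\varepsilon\in(0,1)$, the problem $\mathrm{EQ}(\Gamma)$ asks for $\theta$ such that no player can raise $U_i$ by more than $\varepsilon$ by changing $\theta_i$.

Each $U_i$ is concave in $\theta_i$. Exact solutions therefore exist, and they are the rest points of projected policy gradient.

## 4. The Trichotomy

Draw an arc $i\to j$ whenever $i\ne j$ and $M_{ij}$ is not identically zero. A *component* is a strongly connected component of this graph.

**Definition 4.1 (Monotone component).** A component $S$ is *monotone* if there are weights $w_i>0$ such that
$$\sum_{i,j\in S}w_i\,v_i^\top M_{ij}(y)v_j\ge0\qquad\text{for all }y\in K\text{ and all }v. \tag{1}$$

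Equivalently, $\sum_{i\in S}w_i\langle I_i(y)-I_i(y'),y_i-y_i'\rangle\le0$ whenever $y$ and $y'$ agree outside $S$.

**Definition 4.2 (Potentials).** A component $S$ has a *signed potential* if there are nonzero real weights $w_i$ such that
$$w_iM_{ij}(y)=w_jM_{ji}(y)^\top\qquad\text{for all }i,j\in S,\ y\in K. \tag{2}$$
The signs split $S$ into teams $S^+$ and $S^-$. A team is *concave* if it satisfies (1) with weights $|w_i|$, and an empty team counts as concave. The potential is *adversarial* if at least one team is concave.

An ordinary weighted potential is the case of an empty team.

**Theorem 4.3 (Trichotomy).** Let $\Gamma$ satisfy (A1)–(A3).

1. If every component is monotone, $\mathrm{EQ}(\Gamma)$ is solvable in time polynomial in the instance size and $\log(1/\varepsilon)$.
2. If some component is not monotone, but every such component has an adversarial potential, $\mathrm{EQ}(\Gamma)$ is solvable in time polynomial in the instance size and $1/\varepsilon$. It is CLS-hard when $\varepsilon$ is written in binary.
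3. Otherwise $\mathrm{EQ}(\Gamma)$ is PPAD-complete, even when $1/\varepsilon$ is bounded by a polynomial in the instance size.

The proof is in Appendices A and B. If the component responsible for part 3 has a signed potential with two non-concave teams, we reduce from quadratic min-max optimization. Its hardness is the theorem of Bernasconi et al. (2026). That subcase requires $n\ge4$, and no other result here depends on that preprint.

The lower bounds come from two small constructions. A failure of monotonicity lets us choose features under which the rivals' reaction more than cancels a player's own concavity. A failure of (2) lets us choose features under which one parameter influences another asymmetrically. Together these constructions generate every linear system of incentives.

Thus, unless CLS is solvable in polynomial time, monotonicity of all components is exactly the condition for efficient high-precision solution. In the third class, a learning algorithm that reliably finds an $\varepsilon$-equilibrium with computation polynomial in the size and $1/\varepsilon$ would solve PPAD in randomized polynomial time.

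Parameter sharing is the source of this difficulty. With a public state and unrestricted policies, an instance splits into separate games of fixed dimension.

## 5. Stability of Gradient Play

Theorem 4.3 concerns equilibria within possibly small policy classes. The next result covers expressive classes and needs no complexity assumption. Fix learning rates $\eta_i>0$ and consider
$$\dot\theta_i=\eta_iG_i(\theta). \tag{3}$$
An interior equilibrium is *linearly unstable* if the Jacobian of (3) there has an eigenvalue with positive real part. In this section instances may have real data.

**Theorem 5.1.** Under (A1) and (A2), every component is monotone if and only if no instance has a linearly unstable interior equilibrium. If some component is not monotone, the unstable instance can be chosen with two further properties. Each player can adjust its action separately in every state, and the unstable point is a Bayes–Nash equilibrium against all strategies.

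The proof is in Appendix C.

## 6. The Competitive Newsvendor

Consider two vendors with inventories $y_i\in[0,1]$, selling price one, perfect substitution, and no penalty or salvage value. Demands $x_1,x_2$ are independent with a common density $f$ and distribution function $F$. The density is Lipschitz on $[0,1]$, positive on $(0,1)$, and zero outside $[0,1]$. Revenue and marginal revenue are
$$J_i(y)=\mathbb E\min\{y_i,\ x_i+(x_j-y_j)^+\},\qquad I_i(y)=1-\int_0^{y_i}f(x)F(y_1+y_2-x)\,dx .$$
Hence, for $j\ne i$,
$$M_{ij}(y)=\int_0^{y_i}f(x)f(y_1+y_2-x)\,dx,\qquad M_{ii}(y)=M_{ij}(y)+f(y_i)F(y_j). \tag{4}$$
We assume (A3). It holds for piecewise polynomial and truncated Gaussian densities with rational parameters.

**Theorem 6.1.** In this game, if
$$4M_{11}M_{22}\ge(M_{12}+M_{21})^2\quad\text{on }[0,1]^2, \tag{5}$$
then $\mathrm{EQ}(\Gamma)$ is solvable in time polynomial in the instance size and $\log(1/\varepsilon)$. Otherwise it is PPAD-complete at inverse-polynomial $\varepsilon$, even with all costs in $(0,1)$. Moreover:

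- **(a)** Condition (5) holds if $f(x')\le4f(x)$ for all $0\le x\le x'\le1$. The constant 4 cannot be increased.
- **(b)** Condition (5) fails if $4f(0)<\int_0^1f(x)f(1-x)\,dx$.

The proof is in Appendix D. Part (a) covers uniform demand and all nonincreasing densities in this model. Part (b) covers all densities with $f(0)=0$.

Part (b) also covers the Gaussian with mean 0.5 and standard deviation 0.15, truncated to $[0,1]$. There $f(0)<0.011$, while symmetry makes the integral equal to $\int f^2\ge1$. The two demand laws that behave alike in the experiments of NV (2026) therefore lie at opposite ends of the classification. This does not conflict with those experiments, which use two independent cost types per vendor.

At each interior profile, the weights $(M_{21},M_{12})$ make $M$ symmetric and positive definite. Each state on its own is thus, to first order, a concave weighted potential game. Hardness arises because states that share parameters need a common pair of weights.

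The positive result depends on linear policies. Let $\sigma(t)=1/(1+e^{-t})$, and let $G_i$ continue to denote $\nabla_{\theta_i}U_i$.

**Proposition 6.2.** Let demand be uniform and let policies be $y_i^k=\sigma(b_i^k+\Phi_i^k\theta_i)$, with arbitrary rational $b_i^k$ and $\Phi_i^k$. At inverse-polynomial $\varepsilon$, it is PPAD-hard to find $\theta$ such that $\langle G_i(\theta),\theta_i'-\theta_i\rangle\le\varepsilon$ for both players and all $\theta_i'\in[-1,1]^{d_i}$.

## 7. Conclusion

For the smooth concave games considered here, the Jacobian of the base game determines the worst-case complexity of equilibrium under linear function approximation. Monotone components permit high precision, adversarial potentials permit approximation schemes, and any other component causes PPAD-completeness. This makes precise the role that NV (2026) assigns to monotonicity, and it shows that the choice of uniform demand matters.

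The lower bounds use correlated types, constructed features, and an accuracy that shrinks with the instance. We leave open the classification for independent types, for constant accuracy, and for fully trained deep networks.

## Impact Statement

This work is theoretical. Its results caution against inferring, from success on small instances, that competing inventory agents will reach equilibrium when they use many features.

## References

- Anagnostides, I., Kalogiannis, F., Panageas, I., Vlatakis-Gkaragkounis, E., and McAleer, S. Algorithms and complexity for computing Nash equilibria in adversarial team games. *EC*, 2023.
- Anagnostides, I., Farina, G., Sandholm, T., and Zhang, B. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint, 2025.
- Ban, G.-Y. and Rudin, C. The big data newsvendor: Practical insights from machine learning. *Operations Research*, 2019.
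- Barker, G., Berman, A., and Plemmons, R. Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra*, 1978.
- Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. The complexity of min-max optimization for quadratic polynomials. arXiv preprint, 2026.
- Bichler, M., Hierhager, P., and Höhener, J.-S. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897, 2026.
- Cai, Y. and Daskalakis, C. On minmax theorems for multiplayer games. *SODA*, 2011.
- Carlin, H. and Youla, D. Network synthesis with negative resistors. *Proceedings of the IRE*, 1961.
- Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.
- Fearnley, J., Goldberg, P., Hollender, A., and Savani, R. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
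- Fiedler, M. and Pták, V. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 1962.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hajiaghayi, M. and Mahdavi, M. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.
- Höhener, J. and Bichler, M. Stability beyond Minty: Numerical Lyapunov certification for equilibrium learning in Bayesian Bertrand competition. arXiv:2605.17607, 2026.
- Jordan, M., Lin, T., and Zhou, Z. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085, 2024.
- Kraaijevanger, J. A characterization of Lyapunov diagonal stability using Hadamard products. *Linear Algebra and its Applications*, 1991.
- Lüthi, H.-J. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research*, 1985.
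- Mertikopoulos, P. and Zhou, Z. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 2019.
- Monderer, D. and Shapley, L. Potential games. *Games and Economic Behavior*, 1996.
- Netessine, S. and Rudi, N. Centralized and competitive inventory models with demand substitution. *Operations Research*, 2003.
- Nouiehed, M., Sanjabi, M., Huang, T., Lee, J., and Razaviyayn, M. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.
- NV. Deep reinforcement learning finds Bayes-Nash equilibrium in competitive newsvendor problems. *ICML*, 2026.
- Papadimitriou, C., Vlatakis-Gkaragkounis, E., and Zampetakis, M. The computational complexity of multi-player concave games and Kakutani fixed points. *EC*, 2023.
- Parlar, M. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics*, 1988.
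- Rosen, J. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.
- Rubinstein, A. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 2018.
- Sakos, I., Vlatakis-Gkaragkounis, E., Mertikopoulos, P., and Piliouras, G. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023.
- Ui, T. Bayesian Nash equilibrium and variational inequalities. *Journal of Mathematical Economics*, 2016.

## A. Tractable Cases

Let $d\ge1$ be the total number of parameters. Feasibility forces every row of $\Phi_i^k$ to have $\ell_1$-norm at most $1/2$. Hence $G$ is bounded and Lipschitz, with constants depending only on $\Gamma$.

For $g\in\mathbb R$ and $t\in[-1,1]$, define the *gap*
$$\gamma(g,t)=\max_{t'\in[-1,1]}g\,(t'-t)=|g|-gt .$$
It is nonnegative, and it is positively homogeneous and 2-Lipschitz in $g$. The gap of a vector field at a point is the sum of its coordinate gaps.

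Let $\mathrm{gap}_i$ be the gap of $G_i$ at $\theta_i$, and let $\mathrm{reg}_i$ be player $i$'s largest gain from a deviation. Then
$$\mathrm{reg}_i\le\mathrm{gap}_i\le C\sqrt{\mathrm{reg}_i}. \tag{6}$$
The first inequality is concavity. For the second, move a fraction $t$ toward the vertex that attains the gap. Every action changes by $O(t)$, so the gain is at least $t\,\mathrm{gap}_i-C't^2$. Actions and costs are bounded, so $\mathrm{gap}_i\le C'$ after enlarging $C'$. Now take $t=\mathrm{gap}_i/(2C')$.

**Proof of the upper bounds in Theorem 4.3.** Order the components so that each $I_i$ depends only on actions in its own and earlier components. Solve them in this order. Later choices do not affect earlier gaps. By (6), it suffices to achieve $\mathrm{gap}_i\le\varepsilon$ on one component $S$ with all other parameters fixed. Write $\theta$ for the parameters of $S$, and put $\mu=\varepsilon/(4d)$.

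**Case 1: $S$ is monotone.** Scale its weights to lie in $[1,\bar w]$ for a fixed integer $\bar w\ge3$. The algorithm needs only $\bar w$, not the weights.

Let $H(\theta)=G(\theta)-\mu\theta$. A point with $H$-gap at most $\varepsilon/2$ has $G$-gap at most $\varepsilon$. By Brouwer's theorem, some $\theta^*$ has $H$-gap zero. Monotonicity then gives, for every $\theta$,
$$\sum_{i\in S}w_i\langle H_i(\theta),\theta_i^*-\theta_i\rangle\ge\mu\|\theta-\theta^*\|^2. \tag{7}$$

Run the ellipsoid method on the polytope
$$Q=\{(\omega,u):1\le\omega_i\le\bar w,\ \|u_i\|_\infty\le\omega_i\ \text{ for } i\in S\}.$$
If the center lies outside $Q$, cut with a violated constraint. Otherwise set $\theta_i=u_i/\omega_i$. An approximate evaluation certifies either that the $H$-gap is at most $\varepsilon/2$, in which case we stop, or that it is at least $\varepsilon/4$.

In the second case $\|\theta-\theta^*\|\ge\varepsilon/\mathrm{poly}(d)$, because the gap is Lipschitz with constant $\mathrm{poly}(d)$. Consider the linear function
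$$(\omega',u')\mapsto\sum_{i\in S}\langle H_i(\theta),u_i'-\omega_i'\theta_i\rangle .$$
It vanishes at the center. By (7), it is at least $\varepsilon^3/\mathrm{poly}(d)$ at the point $(w_i,w_i\theta_i^*)_{i\in S}\in Q$. Using a sufficiently accurate rational approximation of $H(\theta)$, we obtain a central cut that keeps a ball of radius $\varepsilon^3/\mathrm{poly}(d)$ around this point.

The polytope $Q$ contains a ball of radius $1/2$ and has diameter $O(\sqrt d)$. Its intersection with the retained ball therefore also contains a ball of radius $\varepsilon^3/\mathrm{poly}(d)$. No cut removes that ball. The finite-precision ellipsoid method (Grötschel et al., 1988) thus stops in time polynomial in the size and $\log(1/\varepsilon)$.

**Case 2: $S$ has an adversarial potential.** Normalize so that $\min_i|w_i|=1$ and $S^-$ is concave. By (2), the weights are products of ratios of Jacobian entries at fixed rational points. They can be approximated in polynomial time using difference quotients.

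The field $(w_iG_i)_{i\in S}$ has a symmetric Jacobian, so it equals $\nabla P$ for some function $P$. Write $\theta=(x,z)$ for the parameters of $S^+$ and $S^-$. Concavity of $S^-$ makes $P$ convex in $z$. Let
$$\varphi(x)=\min_z\Big\{P(x,z)+\frac\mu2\|z\|^2\Big\},$$
where $z$ ranges over its cube. The minimizer $z(x)$ is $O(1/\mu)$-Lipschitz. Hence $\nabla\varphi(x)=\nabla_xP(x,z(x))$ is Lipschitz with a constant $L=O(1/\mu)$, which we take to be at least one.

At $(x,z(x))$, optimality of $z(x)$ gives $\sum_{i\in S^-}|w_i|\,\mathrm{gap}_i\le2\mu d=\varepsilon/2$. The gap of $\nabla\varphi$ equals $\sum_{i\in S^+}w_i\,\mathrm{gap}_i$. While this exceeds $\varepsilon/4$, a projected gradient step of size $1/L$ raises $\varphi$ by at least
$$\max_{0\le t\le1}\big(t\varepsilon/4-2Ldt^2\big)=\frac{\varepsilon^2}{128Ld}.$$
Since $\varphi$ varies by $O(\sqrt d)$, there are only $\mathrm{poly}(d/\varepsilon)$ such steps.

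Projected gradient descent computes $z(x)$ to any accuracy $(\varepsilon/d)^{O(1)}$ in $\mathrm{poly}(d/\varepsilon)$ steps. Sufficiently small errors of this order preserve half of each gain and change the gaps by less than $\varepsilon/8$. This proves the running time in part 2.

**Membership in PPAD.** For every $\Gamma$, the map $\theta\mapsto\operatorname{proj}_{[-1,1]^d}(\theta+G(\theta))$ is Lipschitz and polynomial-time computable to any precision. Finding a point that it moves by at most a given amount is in PPAD (Etessami & Yannakakis, 2010). If coordinate $v$ moves by at most $\varepsilon'$, the projection inequality bounds its gap by $(2+|G_v|)\varepsilon'$. Take $\varepsilon'=\varepsilon/(Cd)$ and apply (6). ∎

## B. Hard Cases

**Source problems.** Given rational $A\in[-1,1]^{\ell\times\ell}$, $q\in[-1,1]^\ell$, and $\delta\in(0,1)$, the problem $\mathrm{BOX}(A,q,\delta)$ asks for $x\in[-1,1]^\ell$ with
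$$\gamma\big((q-Ax)_v,\,x_v\big)\le\delta\qquad\text{for all }v.$$
We use three known results, stated after rescaling.

- **(F1)** For general $A$, BOX is PPAD-hard at inverse-polynomial $\delta$. It contains approximate Nash equilibrium in two-action polymatrix games (Rubinstein, 2018).
- **(F2)** For symmetric $A$, BOX is CLS-hard with $\delta$ in binary. This is the KKT problem for box-constrained quadratic programs (Fearnley et al., 2024).
- **(F3)** For $A$ that becomes symmetric when a given set of rows is negated, BOX is PPAD-hard at inverse-polynomial $\delta$. This is the stationary-point problem for quadratic min-max optimization over a cube (Bernasconi et al., 2026).

To pass to the usual approximate KKT conditions, round each coordinate within $\sqrt\delta$ of $\pm1$ to that endpoint. The resulting KKT error is at most $(\ell+1)\sqrt\delta$.

**Gadgets.** Take a finite set of variables, each owned by a player. A square matrix indexed by these variables is *realizable* if it has the form
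$$N=\sum_k\pi_k(\Psi^k)^\top M(\bar y^k)\Psi^k, \tag{8}$$
where $\pi_k>0$, $\bar y^k\in\operatorname{int}K$, and each column of $\Psi^k$ is supported on its owner's action coordinates. Realizability is preserved by positive combinations, principal submatrices, and the map $N\mapsto DND$ for diagonal $D$.

If a vector $a$ is supported on the variables of one player $i$, then $aa^\top$ is realizable. Indeed, (A1) provides $\bar y$ and $\xi$ with $\xi^\top M_{ii}(\bar y)\xi>0$, and we take
$$\Psi=\xi a^\top,\qquad\pi=1/\big(\xi^\top M_{ii}(\bar y)\xi\big). \tag{9}$$
In particular, adding a nonnegative diagonal matrix preserves realizability.

A *gadget* is a realizable matrix whose variables are split into *ports* $X$ and *internal variables* $Z$, such that all principal minors of $N_{ZZ}$ are positive. The set $Z$ may be empty. The *response* of the gadget is
$$R=N_{XX}-N_{XZ}N_{ZZ}^{-1}N_{ZX}.$$
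A positive combination of gadgets with shared ports and disjoint internal variables is a gadget. Its response is the same combination of the responses.

The points and directions chosen below need only satisfy strict inequalities or non-equalities, so we take them rational. The coefficients $\pi_k$ are then rational functions of finitely many Jacobian entries at rational points. By (A2) and (A3), they can be approximated in polynomial time. We call such gadgets *computable*.

**Proof of the lower bounds in Theorem 4.3.** Let $E_{uv}=e_ue_v^\top$. For each source problem we choose a basis of its space of matrices and construct fixed gadgets with responses $\pm E$ for each basis matrix $E$. For $a\in[-1,1]$, we have $aE=(2+a)E+2(-E)$. Thus $A$ is a sum of $O(\ell^2)$ responses with coefficients in $[1,3]$, and Lemma B.3 completes the reduction.

**Case 1: some component $S$ is not monotone.** Lemma B.1 gives a one-port gadget with response $-1$. Let $o\in S$ be the owner of its port, and let $o$ own all ports. Together with (9), we obtain $\pm E_{vv}$ and
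$$\pm(E_{uv}+E_{vu})=(e_u\pm e_v)(e_u\pm e_v)^\top-E_{uu}-E_{vv}.$$
Every symmetric matrix is therefore a response, and (F2) gives CLS-hardness.

**Case 2: $S$ is not monotone and has no signed potential.** With $o$ as in Case 1, Lemma B.2(a) gives a two-port gadget with a non-symmetric response $R$. Add the symmetric response $-(R+R^\top)/2$ and rescale. Since the ports can be exchanged, this gives both of $\pm(E_{uv}-E_{vu})$. With Case 1 we obtain $\pm E_{uv}$, and (F1) gives PPAD-hardness.

**Case 3: $S$ has a signed potential and neither team is concave.** For either team, choose an interior $y$ and a vector $v$ that violate (1) with weights $|w_i|$. The matrix $N=(v_i^\top M_{ij}(y)v_j)$, indexed by that team, is realizable. The matrix $\operatorname{diag}(|w_i|)N$ is symmetric and not positive semidefinite. It has a negative principal minor, and hence so does $N$.

Lemma B.1(b) and the argument of Case 1 now give all symmetric responses on ports of some $o\in S^+$. They do the same on ports of some $o'\in S^-$.

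Put $\rho=-w_o/w_{o'}>0$. Take the gadget of Lemma B.2(b), cancel its diagonal, and rescale. Changing the sign of one port if needed gives both of $\pm(E_{uv}-\rho E_{vu})$, where $o$ owns $u$ and $o'$ owns $v$.

Given an instance of (F3), assign the indices of the negated rows to $o'$ and the others to $o$. Multiply the rows of $A$ and the entries of $q$ owned by $o'$ by $\rho$. This multiplies their gaps by the constant $\rho$. The resulting matrix is a combination of the responses just constructed, with those on the ports of $o'$ scaled by $\rho$. PPAD-hardness follows.

Cases 2 and 3 exhaust part 3 of the theorem. ∎

It remains to prove the three lemmas.

**Lemma B.1 (Negative response).**

- **(a)** If a component $S$ is not monotone, some realizable matrix with all owners in $S$ has negative determinant.
- **(b)** A realizable matrix with negative determinant yields a one-port gadget with response $-1$, whose port is one of its variables.

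*Proof.* (a) For interior $y$ and $v$ supported on $S$, define $\zeta(y,v)\in\mathbb R^S$ by
$$\zeta_i(y,v)=\sum_{j\in S}v_i^\top M_{ij}(y)v_j .$$
The finite sums of these vectors form a convex cone. Suppose this cone misses the open negative orthant. Separation gives a nonzero $w\ge0$ that satisfies (1) in the interior of $K$, and by continuity on all of $K$.

If $w_i>0=w_j$, take $v$ supported on $\{i,j\}$. Then (1) reads $v_i^\top M_{ii}v_i+v_i^\top M_{ij}v_j\ge0$ for all $v_j$, which forces $M_{ij}\equiv0$. So no arc within $S$ leaves the support of $w$. Strong connectivity gives $w>0$, and $S$ is monotone, a contradiction.

Hence $\sum_k\zeta(y^k,v^k)<0$ coordinatewise for some finite family. The matrix
$$N_{ij}=\sum_k(v_i^k)^\top M_{ij}(y^k)v_j^k$$
is realizable, with one variable per player in $S$, and $N\mathbf 1<0$. The diagonal matrix $D=\operatorname{diag}(-N\mathbf 1)$ is positive, and $(N+D)\mathbf 1=0$. Therefore
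$$0=\det(N+D)=\sum_{T\subseteq S}\det(N_{TT})\prod_{i\in S\setminus T}D_{ii}.$$
The term $T=\emptyset$ is positive, so some principal minor of $N$ is negative.

(b) Choose an inclusion-minimal $T$ with $\det N_{TT}<0$. All proper principal minors of $N_{TT}$ are nonnegative. Add a small $t>0$ to each diagonal entry. By the same expansion, all proper principal minors become positive, while the determinant stays negative.

Declare one variable to be the port. The response is the full determinant divided by the determinant of the internal block, which is negative. Rescale it to $-1$. ∎

**Lemma B.2 (Responses along walks).** Let $S$ be a component.

- **(a)** If $S$ has no signed potential, then for every $o\in S$ there is a gadget with two ports owned by $o$ and a non-symmetric response.
- **(b)** If $S$ satisfies (2), then for distinct $o,o'\in S$ there is a gadget with ports owned by $o$ and $o'$ such that $R_{12}\ne0$ and $w_oR_{12}=w_{o'}R_{21}$.

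*Proof.* A *link* from $i$ to $j\ne i$ consists of an interior point $y$ and directions $\xi,\xi'$ for the two players. Its forward and backward values are
$$\lambda=\xi^\top M_{ij}(y)\xi',\qquad\lambda'=\xi'^\top M_{ji}(y)\xi .$$
Reversing a link exchanges the two values.

Given a walk $i_0,\dots,i_r$ of links, create distinct variables $0,\dots,r$ with these owners. Link $t$ contributes the term of (8) with $\pi=1$ and $\Psi=\xi_te_{t-1}^\top+\xi_t'e_t^\top$. The sum is tridiagonal, with superdiagonal entries $\lambda_t$ and subdiagonal entries $\lambda_t'$.

Let $0$ and $r$ be the ports. Add a large diagonal on the other variables, so that the internal block has positive principal minors. The cofactor formula gives
$$R_{12}=\kappa\prod_t\lambda_t,\qquad R_{21}=\kappa\prod_t\lambda_t',\qquad\kappa=\frac{(-1)^{r-1}}{\det N_{ZZ}}\ne0, \tag{10}$$
where an empty determinant equals one.

(b) Strong connectivity provides a walk from $o$ to $o'$ with all $\lambda_t\ne0$. By (2), $w_{i_{t-1}}\lambda_t=w_{i_t}\lambda_t'$. Multiply these identities and apply (10).

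(a) By (10), it suffices to find a closed walk at $o$ whose forward and backward products differ. Suppose there is none.

For each $i\in S$, choose a walk from $o$ to $i$ with forward product $\alpha_i\ne0$ and backward product $\beta_i$. Use the empty walk for $i=o$. Each walk extends to a closed walk with nonzero forward product, so $\beta_i\ne0$. Set $w_i=\alpha_i/\beta_i$.

Take any link from $i$ to $j$. Follow the chosen walk to $i$, then the link, and then the reverse of the chosen walk to $j$. Equality of the two products gives $\alpha_i\lambda\beta_j=\beta_i\lambda'\alpha_j$, that is, $w_i\lambda=w_j\lambda'$. This holds for all interior points and all directions. The blocks $M_{ii}$ are symmetric, so (2) follows, a contradiction. ∎

**Lemma B.3 (Simulation).** Fix finitely many computable gadgets. Let $A$ be given as a sum of $O(\ell^2)$ of their responses, placed on ports $1,\dots,\ell$, with rational coefficients in $[1,3]$. Suppose the sum includes, for each port $v$, the gadget (9) with $a=e_v$. Let $q$ be bounded by a constant and approximable in polynomial time.

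Then one can construct in polynomial time an instance of $\mathrm{EQ}(\Gamma)$ with $1/\varepsilon=\mathrm{poly}(\ell/\delta)$, such that the port parameters of every solution solve $\mathrm{BOX}(A,q,\delta)$.

*Proof.* In each fixed gadget, rescale the internal variables so that
$$z^*(x)=-N_{ZZ}^{-1}N_{ZX}x$$
lies in the cube whenever $x$ does. This leaves the response unchanged. Combine copies of the gadgets into one realizable matrix $N$ with response $A$. Its representation (8) has $O(\ell^2)$ terms, each with boundedly many nonzero entries.

For each port $v$, select the term $k$ with $\Psi^k=\xi e_v^\top$ supplied by (9), and put $r^k=q_v\xi/(\pi_k\|\xi\|^2)$. Put $r^k=0$ for all other terms. Then $\sum_k\pi_k(\Psi^k)^\top r^k=(q,0)$.

*The instance.* Each variable becomes a parameter of its owner, and each term becomes a state. For a small rational $h>0$, set
$$p_k=\pi_k/\Pi,\qquad b^k=\bar y^k,\qquad\Phi^k=h\Psi^k,\qquad c^k=I(\bar y^k)-hr^k .$$
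Here $\pi_k$ is rounded to a rational within $h$, the cost $c^k$ is rounded within $h^2$, and $\Pi=O(\ell^2)$ is the sum of the rounded coefficients. The points $\bar y^k$ come from a fixed finite subset of $\operatorname{int}K$. Hence actions and costs are admissible for all $h$ below a fixed constant.

By (A2),
$$I(y^k)-c^k=h\big(r^k-M(\bar y^k)\Psi^k\theta\big)+O(h^2).$$
With $g(\theta)=(q,0)-N\theta$, it follows that in each coordinate
$$\frac{\Pi}{h^2}\,G(\theta)=g(\theta)+O(\ell^2h). \tag{11}$$
Take $\varepsilon=h^6$, and let $\theta=(x,z)$ be an $\varepsilon$-equilibrium. By (6) and (11), every variable $v$ satisfies
$$\gamma(g_v(\theta),\theta_v)\le C\ell^2h. \tag{12}$$

*Internal variables.* Consider one gadget copy with internal block $T$. Put $e=z-z^*(x)$ on its internal variables, so that $g=-Te$ there. Since $z^*(x)$ lies in the cube, (12) gives
$$e_v(Te)_v=g_v\,(z_v^*-z_v)\le C\ell^2h\qquad\text{for all }v.$$

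A matrix with positive principal minors satisfies $\max_ve_v(Te)_v>0$ for every $e\ne0$ (Fiedler & Pták, 1962). By compactness, this maximum is at least $\|e\|_\infty^2/C$, uniformly over the fixed gadgets and coefficients in $[1,3]$. Hence $\|e\|_\infty\le C\ell\sqrt h$.

*Ports.* Replacing $z$ by $z^*(x)$ in all $O(\ell^2)$ copies shows that the port coordinates of $g$ equal $q-Ax+O(\ell^3\sqrt h)$. With (12), we obtain
$$\gamma\big((q-Ax)_v,x_v\big)\le C\ell^3\sqrt h .$$
Choosing $h$ as a sufficiently small constant times $\delta^2/\ell^6$ proves the lemma. ∎

## C. Stability of Gradient Play

**Proof of Theorem 5.1.** The Jacobian of (3) is $-\Lambda N$, where $N=\sum_kp_k(\Phi^k)^\top M(y^k)\Phi^k$ and $\Lambda$ is the diagonal matrix of learning rates. It is block triangular with respect to the components.

Suppose every component is monotone. On one diagonal block, let $W$ be the diagonal matrix of weights, and let $\Lambda Nv=\nu v$ with $v\ne0$. Then
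$$(\operatorname{Re}\nu)\;v^*W\Lambda^{-1}v=\operatorname{Re}(v^*WNv)\ge0 .$$
So no eigenvalue of $-\Lambda N$ has positive real part.

Conversely, suppose some component is not monotone. Lemma B.1(a) gives a matrix $N_0$ of the form (8) with $\det N_0<0$. Use its terms as states, with $p_k=\pi_k/\sum_{k'}\pi_{k'}$, $b^k=\bar y^k$, $c^k=I(\bar y^k)$, and $\Phi^k=h\Psi^k$ for a small fixed $h$. At $\theta=0$, all net marginal payoffs vanish in every state. By concavity, this is a Bayes–Nash equilibrium against all strategies.

Give each player one more parameter for each state and action coordinate. It changes only that coordinate in that state, with coefficient $t>0$. As $t\to0$, the Jacobian at $\theta=0$ tends to a block diagonal matrix. One block is zero, and the other is a positive multiple of $-\Lambda N_0$.

Since $\det(\Lambda N_0)<0$, the matrix $\Lambda N_0$ has a negative real eigenvalue. By continuity of eigenvalues, the equilibrium is linearly unstable for all small $t$. ∎

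## D. The Competitive Newsvendor

**Proof of Theorem 6.1.** In (4), the integral runs effectively over $[(y_1+y_2-1)^+,\,y_i]$, where both arguments of $f$ lie in $[0,1]$. So $M$ is Lipschitz. Also $M_{ii}\ge0$, with strict inequality in the interior. Hence (A1) and (A2) hold.

Put $\tau=\int_0^1f(x)f(1-x)\,dx>0$. By (4),
$$M(1,0)=\begin{pmatrix}\tau&\tau\\0&f(0)\end{pmatrix}. \tag{13}$$
By symmetry, the two vendors form one component. Since $M_{12}>0=M_{21}$ at $(1,0)$, there is no signed potential. The game is therefore in class 1 or class 3 of Theorem 4.3.

If weights $(w_1,w_2)$ satisfy (1), then so do $(w_2,w_1)$ by symmetry, and so does their sum. Monotonicity is thus equivalent to monotonicity with equal weights, which is (5).

The costs in Lemma B.3 lie within $O(h)$ of $I_i(\bar y^k)$. This is a stockout probability in $(0,1)$, evaluated at one of finitely many interior points. So the hard instances have all costs in $(0,1)$.

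(a) For $x\le y_j$ we have $y_1+y_2-x\ge y_i$. The hypothesis and (4) give $M_{ji}\le4f(y_i)F(y_j)$, and therefore $M_{ii}\ge M_{ij}+M_{ji}/4$. Hence
$$4M_{11}M_{22}\ge M_{12}^2+M_{21}^2+\tfrac{17}{4}M_{12}M_{21}\ge(M_{12}+M_{21})^2 .$$

(b) By (13), condition (5) at $(1,0)$ reads $4\tau f(0)\ge\tau^2$. This fails when $4f(0)<\tau$.

For sharpness in (a), fix a rational $r>4$. Let $f$ be proportional to the function that rises linearly from $1/r$ to $1$ on $[0,t]$ and equals $1$ on $[t,1]$. Then $f(x')\le rf(x)$ on $[0,1]$. As $t\to0$, we have $f(0)\to1/r$ and $\tau\to1$. So (b) applies for small rational $t$. ∎

**Proof of Proposition 6.2.** We first show that logistic policies reproduce every realizable matrix. For a term of (8), let $\Sigma_k=\operatorname{diag}\big(\bar y_i^k(1-\bar y_i^k)\big)$. Use the offset $\sigma^{-1}(\bar y^k)$ rounded within $h^2$, the features $h\Sigma_k^{-1}\Psi^k$, and the costs of Lemma B.3. Then
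$$y^k=\bar y^k+h\Psi^k\theta+O(h^2),\qquad\frac{\partial y^k}{\partial\theta}=h\Psi^k+O(h^2).$$
Since $I(y^k)-c^k=O(h)$, the expansion (11) is unchanged.

Next we replace Lemma B.1. For a port $v$ owned by vendor 1, take two equally weighted states with both offsets equal to $-1$ and both costs equal to $1/2$. Vendor 1 has feature $he_v^\top$ in one state and $-he_v^\top$ in the other. Vendor 2 has zero features.

Let $\psi(t)$ be vendor 1's profit when it stocks $\sigma(t)$ and vendor 2 stocks $z=\sigma(-1)\approx0.269$. For uniform demand and $y_1+y_2\le1$, we have $I_1=1-y_1y_2-y_1^2/2$. Therefore
$$\psi''(-1)=z(1-z)\Big[(1-2z)\Big(\frac12-\frac32z^2\Big)-2z^2(1-z)\Big]>0,$$
since the first term in the bracket exceeds $0.18$ and the second is below $0.11$.

Up to their common weight, the two states contribute to $G_v$ the amount
$$h\big[\psi'(-1+h\theta_v)-\psi'(-1-h\theta_v)\big]=2h^2\psi''(-1)\,\theta_v+O(h^3),$$
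and they contribute nothing to other coordinates. In (11), the pair thus acts as a gadget with no internal variables and a negative response.

By (13), the game has no signed potential, so Lemma B.2(a) applies with $o=1$. The constructions in Cases 1 and 2 of Appendix B now give all responses $\pm E_{uv}$. A point with $\mathrm{gap}_i\le h^3$ for both vendors satisfies (12). The rest of Lemma B.3 applies without change, and (F1) gives PPAD-hardness. ∎
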